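# FIELD OF VIEW, PIXEL DESIGN AND THE SHORTEST CONFIDENCE INTERVALS FOR DEBLURRED IMAGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** An image from a weighted Sobolev ball is blurred by a known, compactly supported kernel and observed in Gaussian noise on an expanding grid. We bound the length of the shortest honest pointwise confidence intervals from both sides by an explicit integral, jointly in the pixel size and the field of view. The dimension and the zeros of the transfer function are arbitrary. The bounds agree up to logarithmic factors in the length and in the field of view, and up to constants if the transfer function has a temperate envelope. For temperate envelopes of polynomial decay, we find the exact critical field of view when the complex zeros stay away from the real space. For such envelopes and sufficiently fast decaying images, we also show that no expanding grid is rate optimal, whereas a non-uniform design is. For out-of-focus and motion blur, we find the optimal rate over all deterministic designs, except at one borderline smoothness.

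**Keywords:** inverse problems, confidence intervals, deblurring, field of view, Fourier zeros, optimal design.

**Mathematics Subject Classification:** 62G15, 62G08, 62G20, 62K05.

## 1. INTRODUCTION

Recovering a scene from a blurred and noisy picture is a basic example of an ill-posed stochastic inverse problem. Every reconstruction has to be regularized, so an error bar must account for bias as well as noise. A camera adds a constraint that idealized white noise models ignore. It has finitely many pixels, and they must be divided between resolution and field of view. Since the inverse of a blur is not local, the part of the scene outside the frame limits the accuracy even at the centre.

Bissantz and Birke [6] modelled this situation with a grid that expands while it becomes dense, and constructed pointwise confidence intervals. Biel and Szkutnik [4] revised the conditions on the grid and the form of the bootstrap intervals. Confidence bands for the same model were given in [5, 17]. These papers give sufficient conditions on the grid for a particular estimator. They leave open how large the field of view has to be, how short the intervals can be, and whether a uniform grid is a good use of the pixels. Their estimators also divide by the Fourier transform of the kernel. This excludes out-of-focus and motion blur, whose transforms vanish on hypersurfaces.

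Fourier zeros have been studied mainly in one dimension, in density deconvolution [7, 13] and in the periodic white noise model [15]. The closest results known to us are those of Belomestny and Goldenshluger [2] and Goldenshluger and Kim [12]. They treat univariate densities and zeros lying on finitely many arithmetic progressions, and show that the effect of the zeros depends on the tails of the density. There is no field of view in these models. Designs minimizing the integrated risk of given regularized estimators were considered in [3].

In this paper we address the three open questions for compactly supported blurs. A design $X$ is a finite list of points of $\mathbb R^d$, and the observations are

$$Y_x=g(x)+\sigma Z_x,\quad x\in X,\qquad g=\Psi*\theta, \tag{1.1}$$

with independent standard normal $Z_x$. The grid of [4, 6] is $X_n=(na_n)^{-1}\{-n,\dots,n\}^d$, where $a_n\to0$ and $na_n\to\infty$. Its field of view and effective noise level are

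$$R=1/a_n,\qquad \varepsilon=(na_n)^{-d/2}.$$

Fix $s>d/2$ and an integer $m\ge1$. Put $\mathcal F\theta(\omega)=\int e^{i\langle\omega,x\rangle}\theta(x)dx$, $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$, $w(\omega)=\langle\omega\rangle^s$, and

$$\|\theta\|^2=\sum_{|j|\le m}\int w^2\,|\partial^j\mathcal F\theta|^2 .$$

This norm is finite when $x^j\theta$ belongs to the Sobolev space $H^s$ for all $|j|\le m$. Thus $s$ measures smoothness and $m$ measures decay. An interval $I$ for $\theta(z)$, where $|z|\le1$, is *honest* if its coverage probability is at least $1-\alpha$ for all real $\theta$ with $\|\theta\|\le L$. We study

$$\ell(X,z)=\inf_{I\text{ honest}}\ \sup_{\|\theta\|\le L}\mathbb E_\theta|I|,\qquad \ell_n=\ell(X_n,z),\qquad \ell_N^*=\inf_{\#X\le N}\ \sup_{|z|\le1}\ell(X,z).$$

Section 2 contains the general results. Theorem 2.2 gives two-sided bounds for $\ell_n$ and shows that the cost of a finite field of view is set by the *complex* zeros of $\mathcal F\Psi$. For polynomially ill-posed blurs whose zeros stay away from $\mathbb R^d$, Theorem 2.6 gives the critical field of view with its exact constant. Theorem 2.7 treats arbitrary designs. Section 3 gives explicit rates for out-of-focus and motion blur. Throughout, $\Psi,s,m,L,\sigma$ are known. Kernels of unbounded support, such as the Laplace kernel used in [4], are not covered.

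## 2. MAIN RESULTS

Write $F=\mathcal F\Psi$, $f=\mathcal F\theta$, $G=Ff$ and $e_z(\omega)=e^{-i\langle\omega,z\rangle}$, so that $\theta(z)=(2\pi)^{-d}\int fe_z$. For real $\omega$ define

$$M(\omega,t)=\max_{\eta\in\mathbb R^d,\,|\eta|\le t}|F(\omega+\eta)|.$$

Of the following assumptions, (A1) is always in force. The other two are used only where stated.

(A1) $\Psi$ is a finite real measure whose support is compact and has more than one point.

(A2) The envelope of $F$ is temperate: $M(\omega+\eta,1)\le C\langle\eta\rangle^CM(\omega,1)$ for all real $\omega,\eta$.

(A3) Condition (A2) holds and, for some $\beta\ge0$, we have $M(\omega,1)\gtrsim\langle\omega\rangle^{-\beta}$ everywhere and $M(\omega,1)\lesssim\langle\omega\rangle^{-\beta}$ on some open cone.

These assumptions allow $F$ to vanish. Under (A3) we put

$$\nu=\frac{s-d/2}{s+\beta},$$

so that $\varepsilon^\nu$ is the usual rate for degree of ill-posedness $\beta$. The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, may depend on $\Psi,d,s,m,L,\sigma,\alpha$, but not on $z$ or the design. Statements about $\ell_n$ and $\ell_N^*$ refer to large $n$ and $N$.

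### 2.1. REDUCTION TO A MODULUS OF CONTINUITY

The first lemma is a simple version of results of Donoho [8] and Low [16]; see also [1]. Let

$$\Omega(X,z)=\sup\Big\{\theta(z):\ \|\theta\|\le1,\ \sum_{x\in X}g(x)^2\le1\Big\}.$$

**Lemma 2.1.** *We have $\ell(X,z)\asymp\Omega(X,z)$. Moreover, every honest interval has expected length $\gtrsim\Omega(X,z)$ at every $\theta_0$ with $\|\theta_0\|\le L/2$.*

*Proof.* By the Hahn–Banach theorem, $\theta(z)=\sum c_xg(x)+B(\theta)$ for some weights $c_x$ and a linear functional $B$ with $|c|+\|B\|\le\Omega$. With $u_{1-\alpha/2}$ the normal quantile, the interval

$$\sum c_xY_x\pm\big(L\|B\|+u_{1-\alpha/2}\,\sigma|c|\big) \tag{2.1}$$

is honest and has length $\lesssim\Omega$.

Conversely, let $\theta$ satisfy the constraints defining $\Omega$, and let $0\le t\le\min(L/2,\sigma)$. The likelihood ratio of $\theta_0+t\theta$ to $\theta_0$ has second moment at most $e$. Honesty and the Cauchy–Schwarz inequality give $\mathbb P_{\theta_0}(\theta_0(z)+t\theta(z)\in I)\ge(1-\alpha)^2/e$. Integration over $t$ yields $\mathbb E_{\theta_0}|I|\gtrsim\theta(z)$. ∎

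In particular, no data-driven tuning can improve the order of the length of an honest interval. Suitable weights can be computed by minimizing the quadratic function $|c|^2+\|B\|^2$ of $c$. With $\alpha^{-1/2}$ in place of the quantile, (2.1) is honest for any uncorrelated centred errors of variance $\sigma^2$.

In lower bounds for $\Omega$ we may use complex $\theta$, because taking the real part preserves the constraints. We shall also use the following inequality, valid for $0<\delta\le1$:

$$\Big|\|v\|_2-\Big(\delta^d\sum_{r\in\mathbb Z^d}|v(\delta r)|^2\Big)^{1/2}\Big|\lesssim\delta^s\|v\|_{H^s}\le\delta^{d/2}\|v\|_{H^s}. \tag{2.2}$$

Indeed, by Poisson summation the second term on the left is $(2\pi)^{-d/2}$ times the norm of $\sum_r\mathcal Fv(\cdot+2\pi r/\delta)$ in $L^2([-\pi/\delta,\pi/\delta]^d)$. By Cauchy–Schwarz, the terms $r\ne0$ contribute $O(\delta^s\|v\|_{H^s})$. The part of $\mathcal Fv$ outside this cube contributes the same order to $\|v\|_2$. Since $\|g\|_{H^s}\lesssim\|\theta\|$, inequality (2.2) makes quadrature conditions unnecessary.

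### 2.2. THE SHORTEST INTERVALS ON AN EXPANDING GRID

The function $F$ is entire of exponential type. It has a complex zero, since otherwise it would be the exponential of an affine function and $\Psi$ would be a point mass. Let $\rho_0(\omega)$ be the distance from $\omega$ to the zero set of $F$ in $\mathbb C^d$, and define

$$\rho(\omega)=\min\{1,\rho_0(\omega)\},\qquad \tau(\omega)=\max\{t\in(0,1]:\ t^mM(\omega,t)\le\varepsilon w(\omega)\},$$

$$\Phi(\varepsilon,R)^2=\int_{\mathbb R^d}\Big[\tau(\omega)^{2m}+R^{-2m}e^{-R\rho(\omega)}\Big]\frac{d\omega}{w(\omega)^2}. \tag{2.3}$$

The first term is the cost of noise, and the second is the cost of the frame.

**Theorem 2.2.** *Under (A1),*

$$c\,\Phi(\varepsilon,CR)\le\ell_n\le\Lambda\,\Phi(\varepsilon,R/\Lambda)$$

*with $\Lambda=\log^C(1/\varepsilon)$. If (A2) also holds, one can take $\Lambda=C$.*

The radius $\tau$ and the stopping-time argument in Lemma 2.5 are modelled on the Fefferman–Phong theory of Schrödinger operators [11, 18]. Local maxima of $|F|$, exponential solutions of convolution equations and the cutoffs used below are classical tools in the theory of convolution operators [9, 14].

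**Lower bound: the noise term.** By Vitali's covering lemma, there are disjoint balls $B(\omega_i,\tau_i)$, with $\tau_i=\tau(\omega_i)$, such that every $B(\omega,\tau(\omega))$ meets one of them with $\tau_i\ge\tau(\omega)/2$. Write $w_i=w(\omega_i)$. Then, for a finite subfamily,

$$S:=\sum_i\tau_i^{2m+d}w_i^{-2}\gtrsim\int\tau^{2m}w^{-2}.$$

Take a smooth bump $\psi\ge0$ supported in the unit ball, and put

$$f(\omega)=\overline{e_z(\omega)}\sum_i\tau_i^{2m}w_i^{-2}\psi\big((\omega-\omega_i)/\tau_i\big).$$

Then $\theta(z)\asymp S$ and $\|\theta\|^2\lesssim S$. On the $i$-th ball $|F|\le\varepsilon w_i\tau_i^{-m}$, so $\|g\|_2^2\lesssim\varepsilon^2S$. By (2.2), $\sum_{X_n}|g(x)|^2\lesssim S$. Dividing $\theta$ by $C\sqrt S$ gives $\Omega^2\gtrsim S$.

**Lower bound: the frame term.** Fix $0\le\chi\le1$, equal to one for $|x|\le1/2$ and to zero for $|x|\ge1$, with the Gevrey bounds $|\partial^j\chi|\le C^{|j|+1}(j!)^2$. Write $\chi_R=\chi(\cdot/R)$.

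Now let $\omega_i$ run through a finite subset of $R^{-1}\mathbb Z^d$. Let $\zeta_i$ be a nearest complex zero of $F$, and put $d_i=\rho_0(\omega_i)$. For $c_i\ge0$, define

$$\theta(x)=\chi_{4\sqrt dR}(x)\sum_ic_ie^{-i\langle\zeta_i,x-z\rangle}.$$

Convolution with $\Psi$ annihilates each exponential. As $\Psi$ has compact support, $g=0$ on $[-R,R]^d$, so this image is invisible on the grid.

The Paley–Wiener estimates for $\mathcal F\chi$ give a constant $b$ such that, for $|j|\le m$,

$$w(\omega)|\partial^jf(\omega)|\lesssim R^{d+m}\sum_ic_iw_ie^{bRd_i}(1+R|\omega-\omega_i|)^{-d-1}.$$

The last factors have a bounded sum over the lattice. Cauchy–Schwarz therefore gives $\|\theta\|^2\lesssim R^{d+2m}\sum c_i^2w_i^2e^{2bRd_i}$. Choose $c_i=w_i^{-2}e^{-2bRd_i}$, note that $\theta(z)=\sum c_i$, and let the finite set exhaust the lattice. Since $\rho_0$ is 1-Lipschitz,

$$\Omega^2\gtrsim R^{-2m-d}\sum_ic_i\asymp R^{-2m}\int e^{-2bR\rho_0}w^{-2}.$$

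The last integral is $\gtrsim e^{-CR}$ for $C=2b(\rho_0(0)+1)$. Together with $e^{-CR\rho}\le e^{-2bR\rho_0}+e^{-CR}$, this proves the lower bound in Theorem 2.2.

**Upper bound.** We need three lemmas. If (A2) holds, put $D=1$ and allow any $\varepsilon>0$. Otherwise let $\varepsilon$ be small and put $D=\log^{d+2}(1/\varepsilon)$. Assume $R\ge R_0D$ for a large constant $R_0$.

**Lemma 2.3.**

(a) *Every cube $Q$ of side $t\le1$ has a subset $E$, with $|E|\gtrsim|Q|$, on which $M(\omega,t/D)\lesssim|F(\omega)|+\varepsilon$.*

(b) *If $\rho(\omega)>0$ and $M(\omega,\rho(\omega)/2)\ge\varepsilon$, then $|F(\zeta)|\asymp|F(\omega)|$ for all complex $\zeta$ with $|\zeta-\omega|\le\rho(\omega)/(2D)$.*

(c) *For fixed $c_0>0$ and all real $\omega,\eta$, we have $|F(\omega-\eta)|e^{-c_0\sqrt{R|\eta|}}\lesssim M(\omega,D/R)+\varepsilon$.*

(d) *Under (A2), there is an integer $q$, depending only on $\Psi$, such that $M(\omega,t)\gtrsim t^qM(\omega,1)$ for $t\le1$.*

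*Proof.* Suppose first that (A2) holds. If $\varphi\in C_c^\infty$ equals one on the support of $\Psi$, then

$$F(\omega+\zeta)=(2\pi)^{-d}\int F(\omega+\eta)\,\mathcal F\varphi(\zeta-\eta)\,d\eta.$$

Hence the entire functions $F(\omega+\cdot)/M(\omega,1)$ form a normal family. None of its limits vanishes identically. By compactness, there is $q$ with $\max_{|j|\le q}|\partial^jF(\omega)|\gtrsim M(\omega,1)$ for all $\omega$.

The remainder of the Taylor polynomial of degree $q$ at distance $O(t)$ is $O(t^{q+1}M(\omega,1))$. Equivalence of norms on polynomials now gives, for each fixed $A\ge1$,

$$M(\omega,t)\asymp\sum_{|j|\le q}t^{|j|}|\partial^jF(\omega)|\asymp\sup_{\zeta\in\mathbb C^d,\,|\zeta|\le At}|F(\omega+\zeta)|. \tag{2.4}$$

This holds first for small $t$, and then for all $t\le1$ by monotonicity and the bound on the normal family. Part (d) follows. Combining (2.4), (d) and (A2) gives $M(\omega,ut)\lesssim u^CM(\omega,t)$ for $u\ge1\ge t$, and hence (c).

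For (a), let $\omega^*$ maximize $|F|$ on the closure of $Q$. By (2.4) at the centre of $Q$ and Cauchy's estimates, $M(\omega,t)+t|\nabla F(\omega)|\lesssim|F(\omega^*)|$ on $Q$. Thus $E=Q\cap B(\omega^*,ct)$ works.

Now drop (A2). Part (c) is trivial for $|\eta|\le D/R$, and otherwise follows from $e^{-c_0\sqrt D}\lesssim\varepsilon$. For (a), approximate $F$ within $\varepsilon$ on the unit neighbourhood of $Q$ by its Taylor polynomial $P$ of degree $J\asymp\log(1/\varepsilon)$.

If a univariate polynomial $p$ of degree at most $J$ satisfies $|p'|>\lambda|p|$ at a point, then that point is within $J/\lambda$ of a root. The real points with this property therefore have measure at most $2J^2/\lambda$. Apply this to every derivative of $P$ along every line parallel to a coordinate axis, with $\lambda=4d(J+1)^{d+2}/t$. Outside a subset of $Q$ of measure at most $|Q|/2$, we obtain $|\partial^jP|\le\lambda^{|j|}|P|$ for all $j$. At such points $|P(\omega+\eta)|\le e^{\lambda\sqrt d|\eta|}|P(\omega)|$. Since $\lambda\asymp D/t$, this proves (a).

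For (b), let $S$ be the supremum of $|F|$ on the complex ball of radius $\rho=\rho(\omega)$ about $\omega$. The function $\log(S/|F|)$ is nonnegative and harmonic in this ball. It is $O(D)$ at some point within $\rho/2$ of the centre, by (2.4) under (A2) and by the hypothesis otherwise. Harnack's inequality bounds its gradient by $CD/\rho$ on the ball of radius $\rho/2$. ∎

The next lemma bounds the unobserved part of $g$ locally in frequency. Put

$$G_1=\mathcal F(\chi_Rg),\qquad H_p=\mathcal F\big(|x|^{-2p}(1-\chi_R)g\big),$$

so that $G=G_1+(-\Delta)^pH_p$ for every integer $p\ge0$.

**Lemma 2.4.** *If $\|\theta\|\le1$, there is a function $v\ge0$ with $\|wv\|_2\lesssim R^{-m}$ such that, for $p=0$ and for all $p\ge d$,*

$$|H_p(\omega)|\le C(C/R)^{2p}\big(M(\omega,D/R)+\varepsilon\big)v(\omega).$$

*Proof.* Let $\theta_1=(1-\chi_{R/4})\theta$ and $f_1=\mathcal F\theta_1$. The function $\theta_1$ is a linear combination of the $x^j\theta$, $|j|=m$, multiplied by $x^j|x|^{-2m}(1-\chi_{R/4})$. Each derivative of these multipliers is $O(R^{-m})$, so $\|wf_1\|_2\lesssim R^{-m}$. For $|x|\ge R/2$ we have $g=\Psi*\theta_1$. Hence

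$$H_p=R^{-2p}\mathcal F\big[\mu_p(\cdot/R)\,(\Psi*\theta_1)\big],\qquad \mu_p(x)=(1-\chi(x))|x|^{-2p}.$$

For $p\ge d$, Cauchy's estimates for $|x|^{-2p}$ and Leibniz's rule give $\|\partial^j\mu_p\|_1\le C^{p+|j|}(j!)^2$. Optimizing over $j$ gives $|\mathcal F\mu_p(\eta)|\le C^pe^{-2c_0\sqrt{|\eta|}}$ for some $c_0>0$. The transform $\mathcal F\mu_0$ is the sum of a point mass at zero and a function with the same decay.

By Lemma 2.3(c), the pointwise bound holds with $v=|f_1|+|f_1|*\big(R^de^{-c_0\sqrt{R|\cdot|}}\big)$. The bound on $\|wv\|_2$ follows from $w(\omega)\lesssim w(\omega-\eta)w(\eta)$ and Young's inequality. ∎

**Lemma 2.5.** *Let $\|\theta\|\le1$ and $\|\chi_Rg\|_2\le\varepsilon$. For a measurable set $S$, let $S^+$ be the union of the dyadic unit cubes that meet $S$. Then*

$$\Big(\int_S|f|\Big)^2\lesssim D^{2m+d}\int_{S^+}\tau^{2m}w^{-2}+(D^2/R)^{2m}\int_Sw^{-2}.$$

*Proof.* The function

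$$U=|G_1|/\varepsilon+R^mwv+w\sum_{|j|\le m}|\partial^jf|$$

satisfies $\|U\|_2\lesssim1$. Put $T=\max(\tau,D/R)$. Consider the dyadic cubes $Q$ of side $t\le1$ for which $\sup_QT>t/(2D)$. Every sufficiently small cube qualifies, so the maximal ones tile $\mathbb R^d$. We claim that each maximal cube satisfies

$$\|wf\|_{L^2(Q)}\lesssim t^m\|U\|_{L^2(Q)}. \tag{2.5}$$

For $t=1$ this is trivial. For $t<1$ the parent cube does not qualify, so $T\le t/D$ on $Q$. Consequently $Rt\ge1$ and, on $Q$,

$$M(\omega,t/D)\ge\max\{\varepsilon w(\omega)t^{-m},\ M(\omega,D/R)\}.$$

On the set $E$ of Lemma 2.3(a), Lemma 2.4 with $p=0$ gives

$$M(\omega,t/D)|f|\lesssim|G|+\varepsilon|f|\lesssim|G_1|+\varepsilon|f|+M(\omega,t/D)v.$$

Thus $w|f|\lesssim t^mU$ on $E$. Now (2.5) follows from the Poincaré inequality

$$\|f\|_{L^2(Q)}\lesssim\|f\|_{L^2(E)}+t^m\sum_{|j|=m}\|\partial^jf\|_{L^2(Q)}.$$

This inequality holds because $f$ is within the last term of a polynomial of degree less than $m$, and such polynomials have comparable norms on $E$ and $Q$.

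Let $t(\omega)$ be the side of the maximal cube containing $\omega$. By (2.5) and Cauchy–Schwarz, $(\int_S|f|)^2\lesssim\int_St(\omega)^{2m}w^{-2}$. The cubes with $t<2D^2/R$ give the second term in the lemma.

Every other cube contains a point $\omega_0$ with $\tau(\omega_0)>t/(2D)$. By inclusion of balls, $\tau\gtrsim t/D$ on $Q\cap B(\omega_0,t/(4D))$, a set of measure $\gtrsim(t/D)^d$. Therefore $\int_Qt^{2m}w^{-2}\lesssim D^{2m+d}\int_Q\tau^{2m}w^{-2}$, which gives the first term. ∎

*Completion of the proof of Theorem 2.2.* If $R\le\Lambda$, then $\Phi(\varepsilon,R/\Lambda)\gtrsim1$ and the upper bound is trivial. We may therefore assume $R\ge R_0D$. By Lemma 2.1 and (2.2), it suffices to bound $\int fe_z$ when $\|\theta\|\le1$ and $\|\chi_Rg\|_2\le\varepsilon$.

Lemma 2.5 alone would give a frame term of order $R^{-m}$. To gain the factor $e^{-R\rho}$ we use cancellation away from the zeros.

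Let $A\ge1$ be a constant to be chosen, and put $h=\max\{\rho/(20D),\,AD/R\}$. This function is $1/20$-Lipschitz, and $h\le1/20$ if $R_0\ge20A$. Choose a maximal disjoint family of balls $B(\omega_i,h_i/4)$, where $h_i=h(\omega_i)$. The balls $B(\omega_i,h_i)$ cover $\mathbb R^d$. Each $B_i=B(\omega_i,2h_i)$ meets a bounded number of the other $B_l$, and for these $h_l/h_i\in[1/2,2]$.

Put $p_i=\lceil dRh_i/A\rceil$. Convolve the indicator of $B(\omega_i,3h_i/2)$ with $8p_i$ smooth probability densities of radius $h_i/(16p_i)$, all rescaled from one fixed bump. This gives $0\le\psi_i\le1$, supported in $B_i$ and equal to one on $B(\omega_i,h_i)$, with $|\partial^j\psi_i|\le(CR/A)^{|j|}$ for $|j|\le8p_i$. Neighbouring balls have $p_l\ge p_i/4$. Hence the partition of unity $\varphi_i=\psi_i\prod_{l<i}(1-\psi_l)$ satisfies

$$|\partial^j\varphi_i|\le(CR/A)^{|j|},\qquad|j|\le2p_i, \tag{2.6}$$

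with $C$ independent of $A$.

Call $i$ *regular* if $h_i=\rho(\omega_i)/(20D)$ and $B_i$ contains a point $\omega'$ with $\tau(\omega')\le1/R$. For such $i$ we have $M(\omega',1/R)\ge\varepsilon w(\omega')R^m\ge\varepsilon$. By Lemma 2.3(b), $|F|\asymp F_i:=|F(\omega_i)|$ on the complex ball of radius $10h_i$ about $\omega_i$. It follows that, on $B_i$,

$$\varepsilon wR^m\lesssim F_i,\qquad M(\omega,D/R)+\varepsilon\lesssim F_i,\qquad \tau^m\gtrsim\varepsilon w/F_i. \tag{2.7}$$

For the last inequality, test the definition of $\tau$ with $t=(c\varepsilon w/F_i)^{1/m}\le1/R$.

For regular $i$, let $K_i=\varphi_ie_z/F$. For $|j|\le2p_i$, Cauchy's estimates on $B_i$ give

$$|\partial^j(e_z/F)|\lesssim j!\,(C/h_i)^{|j|}/F_i\lesssim(CR/A)^{|j|}/F_i.$$

With (2.6), this yields $|\Delta^{p_i}K_i|\lesssim(CR/A)^{2p_i}/F_i$. By Lemma 2.4 and (2.7),

$$\Big|\int f\varphi_ie_z\Big|=\Big|\int G_1K_i+\int H_{p_i}(-\Delta)^{p_i}K_i\Big|\lesssim\int_{B_i}\Big[\frac{|G_1|}{\varepsilon}\,\frac{\tau^m}{w}+(C/A)^{2p_i}v\Big].$$

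Fix $A$ so that $C/A\le1/e$. Then $(C/A)^{2p_i}\le e^{-cR\rho/D}$ on $B_i$. By bounded overlap and Cauchy–Schwarz, the square of the sum over regular $i$ is at most a constant times

$$\int\tau^{2m}w^{-2}+R^{-2m}\int e^{-2cR\rho/D}w^{-2}.$$

The remaining balls lie in $S=\{\tau>1/R\}\cup\{\rho\le22AD^2/R\}$, so they contribute at most $\int_S|f|$. Apply Lemma 2.5 and observe that

$$R^{-2m}\int_Sw^{-2}\lesssim\int\tau^{2m}w^{-2}+R^{-2m}\int e^{-R\rho/D^2}w^{-2}.$$

The upper bound follows with $\Lambda=CD^{2m+d}$. ∎

### 2.3. THE CRITICAL FIELD OF VIEW

When the zeros stay away from $\mathbb R^d$, the frame term is exponentially small, and its exact exponent decides how $a_n$ should be chosen. Put

$$\gamma=\inf\Big\{\sum_{l=1}^d|\operatorname{Im}\zeta_l|:\ F(\zeta)=0\Big\}.$$

For example, the density proportional to $e^{-b(x_1+\dots+x_d)}$ on the unit cube has $\gamma=|b|$.

**Theorem 2.6.** *Assume (A1) and (A3). For every $\gamma''>\gamma$,*

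$$\ell_n\gtrsim\varepsilon^\nu+e^{-\gamma''R}.$$

*If $\gamma>0$, then for every $0<\gamma'<\gamma$,*

$$\ell_n\lesssim\varepsilon^\nu+e^{-\gamma'R}.$$

*The constants may depend on $\gamma'$ and $\gamma''$.*

*Proof.* Put $\lambda=\varepsilon^{-1/(s+\beta)}$. On the cone in (A3) we have $\tau=1$ for $|\omega|\ge C\lambda$. Hence

$$\int\tau^{2m}w^{-2}\gtrsim\lambda^{d-2s}=\varepsilon^{2\nu}. \tag{2.8}$$

Next take a zero $\zeta$ with $\gamma_1=\sum|\operatorname{Im}\zeta_l|<\gamma''$. Cut off $e^{-i\langle\zeta,x-z\rangle}$ smoothly within unit distance outside $[-R-C,R+C]^d$. The resulting image is invisible on the grid, equals one at $z$, and has norm $\lesssim R^{m+d/2}e^{\gamma_1R}$. This proves the lower bound.

Now let $\gamma>0$. The normal family in the proof of Lemma 2.3 has no zeros in the tube $\sum|\operatorname{Im}\zeta_l|<\gamma$. By Hurwitz's theorem, neither do its limits. Hence $|F(\omega+i\eta)|\gtrsim M(\omega,1)$ whenever $\sum|\eta_l|\le\gamma'$. Define

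$$K(\zeta)=\frac{e_z(\zeta)}{F(\zeta)}\exp\Big(-\sum_l(\zeta_l/\lambda)^{2\lceil s\rceil}\Big).$$

Let $\theta$ satisfy the constraints defining $\Omega(X_n,z)$. By Cauchy–Schwarz, $\int fe_z$ differs from $\int GK=\int g\,\mathcal FK$ by $O(\lambda^{d/2-s})=O(\varepsilon^\nu)$.

Choose $0\le\psi\le1$ on $\mathbb R$, supported in $[-R,R]$ and equal to one on $[-R+1,R-1]$, with derivatives bounded uniformly in $R$. Then $1=W+\sum_{l,\pm}W_{l,\pm}$, where

$$W(x)=\prod_l\psi(x_l),\qquad W_{l,\pm}(x)=\mathbf 1\{\pm x_l>0\}(1-\psi(x_l))\prod_{k<l}\psi(x_k).$$

By (2.2), $\|Wg\|_2\lesssim\varepsilon$. Therefore $|\int Wg\,\mathcal FK|\lesssim\varepsilon\|K\|_2\lesssim\varepsilon\lambda^{\beta+d/2}=\varepsilon^\nu$.

For the other terms, let $\eta$ be $\pm\gamma'$ times the $l$-th unit vector, and put $V(x)=W_{l,\pm}(x)e^{\gamma'R-\langle\eta,x\rangle}$. This is a tensor product of constants and of univariate functions, each of whose derivatives has $L^1$ norm $O(R)$. Thus $\mathcal FV$ is a measure whose absolute moments of any fixed order are $O(R^d)$. Shifting the contour in $\mathcal FK$ and using (A2), we obtain

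$$\Big|\int W_{l,\pm}\,g\,\mathcal FK\Big|=e^{-\gamma'R}\Big|\int K(\omega+i\eta)\,\mathcal F(Vg)(\omega)\,d\omega\Big|\lesssim R^de^{-\gamma'R}\int\frac{|G(\omega)|}{M(\omega,1)}d\omega.$$

The last integral is at most $\int|f|\lesssim1$. Since $\gamma'<\gamma$ was arbitrary, the factor $R^d$ can be absorbed. ∎

Recalling that $\varepsilon=(R/n)^{d/2}$, we have the following conclusions under (A1) and (A3):

– Every expanding grid has $\ell_n\gtrsim(n/\log n)^{-d\nu/2}$.

– If $\gamma>0$, the critical field of view is $1/a_n=\frac{d\nu}{2\gamma}\log n$. Any larger constant in front of $\log n$ attains the preceding bound, and any smaller one loses a power of $n$.

– If $F$ has a real zero, then (2.3) gives $\ell_n\gtrsim\varepsilon^\nu+R^{-m-d/2}$. Every choice of $a_n$ then misses $n^{-d\nu/2}$ by a power of $n$.

### 2.4. DESIGNS OTHER THAN A GRID

We now let $N$ pixels be placed freely. Define

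$$\|g\|_*=\sup_{y\in\mathbb Z^d}\|g\|_{L^2(y+[0,1)^d)},\qquad \Omega^*(\varepsilon)=\sup\{\theta(0):\ \|\theta\|\le1,\ \|g\|_*\le\varepsilon\}.$$

Part (a) below is an analogue of Elfving's theorem [10]. Its proof uses his idea of allocating observations in proportion to the size of the optimal weights.

**Theorem 2.7.** (a) *Under (A1), $\ell_N^*\asymp\Omega^*(N^{-1/2})$.*

(b) *Assume also (A3), and let $q$ be as in Lemma 2.3(d). If $m/(m+q+d/2)>\nu$, which holds for all large $m$, then $\ell_N^*\asymp N^{-\nu/2}$.*

*Proof.* Put $\varepsilon=N^{-1/2}$.

(a) Let $\|\theta\|\le1$, $\|g\|_*\le\varepsilon$ and $\#X\le N$. Then

$$\int_{|z|\le1}\sum_{x\in X}g(x-z)^2\,dz\lesssim N\varepsilon^2=1,$$

so the sum is $O(1)$ for some $z$. The image $\theta(\cdot-z)$ has bounded norm, and hence $\Omega(X,z)\gtrsim\theta(0)$. Lemma 2.1 gives the lower bound.

For the upper bound, regard the restrictions of $g$ to the unit cubes as an element of a $c_0$-sum of $L^2$ spaces. The dual of this space is the $\ell^1$-sum. The Hahn–Banach theorem therefore provides $\pi_y\ge0$, with $\sum\pi_y\le1$, such that for all $\theta$

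$$|\theta(0)|\le\Omega^*(\varepsilon)\Big(\|\theta\|+\varepsilon^{-1}\sum_y\pi_y\|g\|_{L^2(y+[0,1)^d)}\Big).$$

Let $\varphi\in C_c^\infty$ equal one on $[-1,2]^d$, and put $\varphi_y=\varphi(\cdot-y)$. Apply the last inequality to $\theta(\cdot+z)$ and use Cauchy–Schwarz. For all $|z|\le1$,

$$\theta(z)^2\lesssim\Omega^*(\varepsilon)^2\Big(\|\theta\|^2+\sum_yN\pi_y\|\varphi_yg\|_2^2\Big).$$

If $N\pi_y\ge1$, let $X_y$ consist of the points of $(N\pi_y)^{-1/d}\mathbb Z^d$ in the support of $\varphi_y$. Otherwise let $X_y$ be empty. The concatenation $X$ of these lists has at most $CN$ points. By (2.2), or trivially when $N\pi_y<1$,

$$N\pi_y\|\varphi_yg\|_2^2\lesssim\sum_{x\in X_y}g(x)^2+\|\varphi_yg\|_{H^s}^2.$$

Also $\sum_y\|\varphi_yg\|_{H^s}^2\lesssim\|g\|_{H^s}^2$, by Leibniz's rule for integer $s$ and by interpolation in general. Thus $\Omega(X,z)\lesssim\Omega^*(\varepsilon)$ for all $|z|\le1$. Replacing $N$ by $N/C$ changes $\Omega^*$ by a bounded factor, which proves (a).

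(b) The image used for the noise term in Section 2.2 satisfies, after normalization, $\|g\|_*\le\|g\|_2\le\varepsilon$. By (2.8), $\Omega^*(\varepsilon)\gtrsim\varepsilon^\nu$.

Conversely, let $\|\theta\|\le1$ and $\|g\|_*\le\varepsilon$. Then $\|\chi_Rg\|_2\le C\varepsilon R^{d/2}$ for *every* $R\ge1$, so each band of frequencies can use its own field of view. For $\lambda=1,2,4,\dots$, put

$$S_\lambda=\{\lambda\le\langle\omega\rangle<2\lambda\},\qquad \xi_\lambda=\varepsilon\lambda^{s+\beta}.$$

If $\xi_\lambda\le1$, apply Lemma 2.5 to $S_\lambda$, with $R=R_0\xi_\lambda^{-1/(m+q+d/2)}$ and noise level $C\varepsilon R^{d/2}$. By Lemma 2.3(d), the corresponding radius satisfies $\tau^{m+q}\lesssim\xi_\lambda R^{d/2}\asymp R^{-m-q}$ on $S_\lambda^+$. Hence

$$\int_{S_\lambda}|f|\lesssim\lambda^{d/2-s}R^{-m}\asymp\varepsilon^\nu\xi_\lambda^{\,m/(m+q+d/2)-\nu}.$$

These terms sum to $O(\varepsilon^\nu)$. So do the terms with $\xi_\lambda>1$, because $\int_{S_\lambda}|f|\lesssim\lambda^{d/2-s}$. ∎

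In summary, under the assumptions of Theorem 2.7(b) and with $N=(2n+1)^d$:

– A suitable non-uniform design attains the rate $n^{-d\nu/2}$, whatever the zeros of $F$, and no design does better.

– No expanding grid attains this rate. It loses at least a factor $(\log n)^{d\nu/2}$, and a power of $n$ if $F$ has a real zero.

## 3. RESULTS FOR OUT-OF-FOCUS AND MOTION BLUR

Write $x=(x',x'')\in\mathbb R^k\times\mathbb R^{d-k}$, where $1\le k\le d$. Let $\Psi$ be the uniform distribution on the unit ball of $\mathbb R^k\times\{0\}$. The case $k=d$ is out-of-focus blur, and $k=1$ is motion blur.

Here $F(\omega)=c|\omega'|^{-k/2}J_{k/2}(|\omega'|)$. Its complex zeros are the quadrics $\zeta_1^2+\dots+\zeta_k^2=r_i^2$, where $r_1<r_2<\dots$ are the positive zeros of the Bessel function. On such a quadric, $r_i\le|\operatorname{Re}\zeta'|\le r_i+|\operatorname{Im}\zeta'|$. Therefore $\rho(\omega)\asymp\min_i\big||\omega'|-r_i\big|$.

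Put $\beta=(k+1)/2$. The zeros $r_i$ are simple, and the standard Bessel asymptotics give, for $t\le1$,

$$|F|\asymp\langle\omega'\rangle^{-\beta}\rho,\qquad|\partial^jF|\lesssim\langle\omega'\rangle^{-\beta},\qquad M(\omega,t)\asymp\langle\omega'\rangle^{-\beta}(t+\rho). \tag{3.1}$$

In particular, (A3) holds. For $l\ge0$ define

$$\kappa_l=\frac{2m+1}{2m+2+l}.$$

**Theorem 3.1.** *Let $\Psi$ be as above.*

(a) *With $\mu=\min(\nu,\kappa_0)$, we have $\ell_n\asymp\varepsilon^\mu+R^{-m-1/2}$ if $\nu\ne\kappa_0$. If $\nu=\kappa_0$, the first term is multiplied by $\sqrt{\log(1/\varepsilon)}$.*

(b) *If $\nu\ne\kappa_k$, then $\ell_N^*\asymp N^{-\min(\nu,\kappa_k)/2}$.*

*Proof.* (a) Tile $\mathbb R^d$ by cubes of a large fixed side. In each cube the set $\{\rho\le u\}$ has measure $\asymp u$, for $0<u\le1$. The frame term in (2.3) is therefore of order $R^{-2m-1}$.

The quantity $\xi=\varepsilon\langle\omega\rangle^s\langle\omega'\rangle^\beta$ varies by a bounded factor on each cube. By (3.1), $\tau\asymp1$ if $\xi\ge1$, and $\tau\asymp\min\{\xi^{1/(m+1)},(\xi/\rho)^{1/m}\}$ otherwise. Hence the integral of $\tau^{2m}$ over a cube is of order $\min(1,\xi)^{2\kappa_0}$. We have $\xi\le\varepsilon\langle\omega\rangle^{s+\beta}$, and the two sides are comparable on an open cone. Thus

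$$\int\tau^{2m}w^{-2}\asymp\int_1^\infty\min(1,\varepsilon r^{s+\beta})^{2\kappa_0}\,r^{d-1-2s}\,dr.$$

This is of order $\varepsilon^{2\mu}$, with an additional factor $\log(1/\varepsilon)$ if $\nu=\kappa_0$. Theorem 2.2 proves (a).

(b) By Theorem 2.7(a), we must estimate $\Omega^*(\varepsilon)$. As in the proof of Theorem 2.7(b), $\Omega^*(\varepsilon)\gtrsim\varepsilon^\nu$.

For the second lower bound, let $u(x')$ be the mean of $e^{i\langle\omega',x'\rangle}$ over the sphere $|\omega'|=r_1$. Then $u(0)=1$ and $\Psi*u=0$, and $u$ and its derivatives are $O(\langle x'\rangle^{-(k-1)/2})$. For large $T$, put $\theta(x)=u(x')\chi(x'/T,x'')$. Then $\|\theta\|\lesssim T^{m+1/2}$, and

$$g(x)=\int u(x'-y')\big[\chi((x'-y')/T,x'')-\chi(x'/T,x'')\big]\,d\Psi(y).$$

In this construction take $\chi$ to be a product of cutoffs in $x'$ and $x''$, each equal to one near zero. The bracket is then $O(1/T)$ and vanishes unless $|x'|\asymp T$. Hence $\|g\|_*\lesssim T^{-(k+1)/2}$. The choice $T=\varepsilon^{-1/(m+1+k/2)}$ gives $\Omega^*(\varepsilon)\gtrsim T^{-m-1/2}=\varepsilon^{\kappa_k}$.

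For the upper bound, let $\|\theta\|\le1$ and $\|g\|_*\le\varepsilon$. Take a smooth dyadic partition of unity $\varphi_\lambda$, with $\langle\omega\rangle\asymp\lambda$ on the support of $\varphi_\lambda$. As before, the bands with $\xi_\lambda=\varepsilon\lambda^{s+\beta}>1$ contribute $O(\varepsilon^\nu)$.

Choose $\psi\in C_c^\infty(-1,1)$ with $\psi^{(m)}=1$ near zero. For $T\ge1$, put

$$b(\omega)=\sum_i\psi^{(m)}\big(T(|\omega'|-r_i)\big).$$

The summands have disjoint supports, on which $|\omega'|\ge2$. Integrating by parts $m$ times in $|\omega'|$ and applying Cauchy–Schwarz, we get

$$\Big|\int f\varphi_\lambda b\Big|\lesssim T^{-m}\lambda^{-s}(\lambda^d/T)^{1/2}.$$

The rest of the band is $\int GK$, where $K=\varphi_\lambda(1-b)/F$. By (3.1),

$$|\partial_{\omega'}^{j'}\partial_{\omega''}^{j''}K|\lesssim\frac{\lambda^\beta\,T^{|j'|}}{\rho+1/T}.$$

Put $V(x)=\langle x'/T\rangle^{2d}\langle x''\rangle^{2d}$. Plancherel's theorem gives $\|V\mathcal FK\|_2\lesssim\lambda^{\beta+d/2}T^{1/2}$, while $\|g/V\|_2\lesssim\varepsilon T^{k/2}$. Altogether,

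$$\Big|\int f\varphi_\lambda\Big|\lesssim\lambda^{d/2-s}\big(T^{-m-1/2}+\xi_\lambda T^{(k+1)/2}\big).$$

For $T=\xi_\lambda^{-1/(m+1+k/2)}$, the right side is of order $\varepsilon^\nu\xi_\lambda^{\kappa_k-\nu}$. The geometric sum over $\varepsilon\le\xi_\lambda\le1$ is $O(\varepsilon^{\min(\nu,\kappa_k)})$. ∎

We can now compare the best grid with the best design. Assume $\nu\notin\{\kappa_0,\kappa_k\}$ and let $N=(2n+1)^d$. Balancing the two terms in Theorem 3.1(a) gives

$$a_n\asymp N^{-\bar\mu/(2m+1)},\qquad \ell_n\asymp N^{-\bar\mu/2},\qquad\text{where}\quad\frac1{\bar\mu}=\frac1\mu+\frac d{2m+1}.$$

Here $\bar\mu<\nu$ and $\bar\mu\le\kappa_d\le\kappa_k$, with $\bar\mu=\kappa_d$ exactly when $\nu>\kappa_0$. The best expanding grid is therefore rate optimal among all designs if and only if $k=d$ and $\nu>\kappa_0$. In the other cases it loses a power of $N$, and these include motion blur of planar images.

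For example, consider an out-of-focus planar image with $s=3$ and $m=1$. The shortest honest intervals have length of order $N^{-6/35}$ on the best expanding grid, and of order $N^{-2/9}$ on the best design.
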